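# Estimation of the Truncation Region in Hierarchical Truncated Normal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The truncated normal distribution with unknown bounds has been proposed as a within-source model for forensic evidence. In that setting the data are $m$ replicates from each of $n$ sources, and every source shifts the truncation region by an unknown vector. We determine how accurately the region can be estimated from such data. For smooth convex regions in $\mathbb R^d$, with $d\ge2$ and $m\ge d+1$, the minimax Hausdorff error is, up to a logarithmic factor,
$$\max\left\{m^{-1}n^{-1/(d+1)},\ (nm^2)^{-2/(d+3)},\ (nm)^{-2/(d+1)}\right\}.$$
For fixed $m$ this is the square root of the error attainable with known shifts. For general convex regions under volume loss, the rate for known shifts is attainable if and only if $m$ is at least of order $n^{2/(d-1)}$. In one dimension the exact rate is $1/(m\sqrt{n\log 2n})$. With $d+3$ replicates, the parent covariance remains estimable at the parametric rate. The same rates govern how precisely one can learn when the forensic likelihood ratio should be zero.

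## 1 Introduction

Fitting a normal distribution truncated at known points [1] and estimating a truncation point [2] are both old problems. Borchert, Michael and Saunders [3] treat them jointly for a univariate sample of size $N$. They obtain the rate $N^{-1}$ for the bounds and $N^{-1/2}$ for the parent parameters. In higher dimensions, the parent parameters can be recovered under various assumptions on the unknown region [4, 5, 6]. A convex region can itself be estimated by the convex hull of the sample. The error is $(\log N/N)^{2/(d+1)}$ in Hausdorff distance for smooth regions [7], and $N^{-2/(d+1)}$ in volume, which is the minimax rate [8]. In all of this work the observations share one region in one position.

The problem that motivates [3] has a different structure. In forensic source identification, a measurement is the sum of a source effect and a within-source error [9]. With normal errors, two discrepant samples can give a large likelihood ratio in favor of a common source merely because both are rare. This is a form of Lindley's paradox [10]. The remedy proposed in [3] is to truncate the within-source distribution, and the hierarchical and multivariate theory is left open there. The obstacle is that each source carries its own copy of the region, in an unknown position. These positions are incidental parameters [11], and a few replicates cannot locate them.

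Replicates are known to identify an error distribution under mild conditions [12], and they support estimators based on characteristic functions [13, 14]. That literature concerns distribution functions and densities. The closest work on regions is that of Brunel, Klusowski and Yang [15], which corresponds to one replicate per source and a known normal source distribution. The minimax rate is then logarithmic. With two replicates and uniform errors, the differences reveal the covariogram of the region, for which reconstruction algorithms are given in [16]. To our knowledge, minimax rates for the region in the replicated model have not been obtained.

In this paper we find these rates. Put $N=nm$. For smooth convex regions, $d\ge2$ and $m\ge d+1$, Theorem 3 gives the following three regimes, up to a logarithmic factor.

| Replicates per source | Minimax Hausdorff error |
|---|---|
| $m\le n^{1/(d+1)}$ | $m^{-1}n^{-1/(d+1)}$ |
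| $n^{1/(d+1)}\le m\le n^{2/(d-1)}$ | $(nm^2)^{-2/(d+3)}$ |
| $m\ge n^{2/(d-1)}$ | $N^{-2/(d+1)}$ |

The regimes have a geometric meaning. A dent of depth $\delta$ in a smooth boundary has width about $\sqrt\delta$, and a source can be located to within about $1/m$. The rate changes when $1/m$ passes the width of the dent, and again when it passes the depth.

Theorem 4 shows that the threshold $n^{2/(d-1)}$ is sharp over all convex regions, with no logarithmic loss. Theorem 5 gives the exact univariate rate, and Theorem 6 treats the parent parameters. The upper bounds allow arbitrary source effects. The lower bounds hold even if the parent normal is known and the source effects are known to be standard normal.

The estimator does not try to locate each source. It uses sets of $d+1$ replicates that barely fit inside a preliminary region, since such a set can sit in essentially one position. The lower bound uses the fact that the posterior rank of a source effect, in any fixed direction, is uniformly distributed.

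Section 2 introduces the model, the estimating equations and an iterative algorithm. Section 3 proves that each iteration halves the error. Section 4 establishes consistency, the lower bounds and the rates. Section 5 applies them to forensic exclusion, and Section 6 concludes.

## 2 Hierarchical Truncated Normal Model and Refinement Algorithm

Fix $d\ge1$, $0<r<R$ and $\Lambda>1$. Write $B$ for the closed unit ball, $|K|$ for volume, and $h_K(u)=\max_{x\in K}\langle x,u\rangle$ for the support function on the unit sphere.

Let $\mathcal C$ be the class of convex bodies that contain a ball of radius $r$ and lie in a ball of radius $R$. Let $\mathcal S\subset\mathcal C$ consist of the bodies of the form $K_0+rB$ with $K_0$ compact and convex. We call these bodies smooth. Examples are ellipsoids and boxes with rounded edges. For $d=1$ the two classes coincide. A set *fits* in $L$ if it is contained in a translate of $L$.

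We observe
$$X_{ij}=A_i+\varepsilon_{ij},\qquad 1\le i\le n,\quad 1\le j\le m.$$
The source effects $A_i$ are arbitrary and independent of the errors. The errors are independent with density
$$f=f_0\,1_K,\qquad f_0=\phi_{\mu,\Sigma}\Big/\int_K\phi_{\mu,\Sigma},$$
where $\phi_{\mu,\Sigma}$ is the normal density. We assume that $K\in\mathcal C$, that the eigenvalues of $\Sigma$ lie in $[1/\Lambda,\Lambda]$, and that $\mu$ is within distance $R$ of the centroid of $K$.

Positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $d,r,R,\Lambda$. On $K+B$, the function $f_0$ is $C$-Lipschitz and satisfies $c\le f_0\le C$. Our upper bounds for the region use nothing else about $f_0$.

A common translation of $K$ and $\mu$ is absorbed by the source effects. We therefore use the losses
$$d_H(K,L)=\min_a\|h_K-h_{L+a}\|_\infty,\qquad d_V(K,L)=\min_a|K\,\triangle\,(L+a)|.$$
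On $\mathcal C$ we have $d_V\le Cd_H$. Modulo translations, $\mathcal C$ is compact and both metrics give it the same topology.

Let $\mathcal M_H(n,m)$ be the infimum of those $\delta$ for which some estimator satisfies $\mathbb P\{d_H(\hat K,K)>\delta\}\le1/4$ for all $K\in\mathcal S$, all admissible $(\mu,\Sigma)$ and all laws of the source effects. Define $\mathcal M_V(n,m)$ in the same way with $d_V$ and the larger class $\mathcal C$.

The rates are expressed through
$$I_m(\delta)=\min\left\{(m\delta)^{d+1},\ m^2\delta^{(d+3)/2},\ m\delta^{(d+1)/2}\right\}.$$
For real $n>0$, the solution of $nI_m(\delta)=1$ is
$$\rho(n,m)=\max\left\{m^{-1}n^{-1/(d+1)},\ (nm^2)^{-2/(d+3)},\ (nm)^{-2/(d+1)}\right\}.$$
Note that
$$xI_m(\delta)\le I_m(x\delta)\le x^{d+1}I_m(\delta)\qquad(x\ge1),\tag{1}$$
and that $I_m(\delta)=m\delta^{(d+1)/2}$ when $1/m\le\delta\le1$.

Every estimator below depends only on differences within sources, so its law does not involve the $A_i$. Minimizers are taken over compact sets and selected measurably.

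To *regroup at accuracy $\delta$* means the following. If $m>m_\delta:=\lceil\delta^{-(d+1)/2}\rceil$, cut each sample into $\lfloor m/m_\delta\rfloor$ groups of size $m_\delta$ and treat the groups as separate sources. Otherwise do nothing. Regrouping reduces $nI_m(\delta)$ by a factor of at most two, and afterwards $I_m(\delta)\le2$. For small $\delta$ it preserves the condition $m\ge d+1$.

### 2.1 The Covering Estimator

The *covering estimator* $\tilde K$ is a body of least volume in $\mathcal C$ in which each of the $n$ samples fits. The true region is a candidate, so $|\tilde K|\le|K|$. This estimator provides the starting value for the algorithm.

### 2.2 Estimating Equations for the Truncation Region

Let $d\ge2$ and $K\in\mathcal S$. Suppose that a body $L\in\mathcal S$ with $d_H(K,L)\le\delta$ is available. In the analysis we translate $K$ and $\mu$ so that $\|h_K-h_L\|_\infty\le\delta$. Let $\nu(y)$ be the outer unit normal of $L$ at $y\in\partial L$, and let
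$$g_K(x)=\max_{\|u\|=1}\{\langle x,u\rangle-h_K(u)\}$$
be the signed distance to $\partial K$. The correction to be estimated is $\psi=-g_K$ on $\partial L$. It satisfies $|\psi|\le\delta$.

A small constant $\kappa$ will be chosen in Theorem 1, and we assume $\delta\le\delta_0$ for a small constant $\delta_0\le\kappa^4$. Let $t$ be the point of the interval $[\delta/\kappa,\ \kappa\sqrt\delta]$ nearest to $1/m$.

For an orthonormal basis $U=(u_1,\dots,u_d)$, put
$$\Omega_U=\left\{v:\ \|v\|=1,\ \langle v,u_j\rangle<-\tfrac1{2\sqrt d}\ \text{ for } 1\le j\le d\right\}.$$
Fix finitely many bases whose sets $\Omega_U$ cover the sphere. For each of them, let $\mathcal Y_U$ be a maximal $\kappa\sqrt\delta$-separated subset of $\{y\in\partial L:\nu(y)\in\Omega_U\}$.

Given $U$ and $y\in\mathcal Y_U$, set $u_0=\nu(y)$. There are unique weights $\lambda=(\lambda_0,\dots,\lambda_d)$ with $\sum_j\lambda_ju_j=0$ and $\sum_j\lambda_j=1$, and each is at least $c$. Define one small boundary patch and $d$ larger ones:
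$$E_0=\{y'\in\partial L:\|y'-y\|\le\kappa\sqrt\delta\},\qquad E_j=\{y'\in\partial L:\|\nu(y')-u_j\|\le\kappa\}\quad(j\ge1).$$
Beneath them lie the layers
$$S_j(t)=\{y'-s\nu(y'):\ y'\in E_j,\ t\le s\le2t\}.$$
The kernel
$$k_t(x_0,\dots,x_d)=\big|\{a:\ x_j-a\in S_j(t)\text{ for }0\le j\le d\}\big|$$
is unchanged by a common translation of its arguments. Its expectation $T(t)$ at $d+1$ replicates of one source can therefore be estimated without bias. Put
$$p_\lambda(w)=\int_{[1,2]^{d+1}}\Big(w+\sum_j\lambda_js_j\Big)^d\,ds,\qquad \gamma_\lambda=\frac{p_\lambda'(0)}{p_\lambda(0)}\in[d/2,\,d],$$
and
$$Z_{U,y}=\frac{2t}{\gamma_\lambda\lambda_0}\,\log\frac{2^{2d+1}\,T(t)}{T(2t)}.\tag{2}$$
Lemma 1 will show that $Z_{U,y}$ is close to $\psi(y)$, apart from a translation term that depends on $U$. This leads to the estimating equations
$$\hat Z_{U,y}+g_{K'}(y)+\langle b'_U,\nu(y)\rangle=0\qquad\text{for all }U\text{ and }y\in\mathcal Y_U,\tag{3}$$
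in which the unknowns are a body $K'$ and vectors $b'_U$.

### 2.3 Estimating Equations for the Parent Parameters

Suppose that $m\ge d+3$, and cut each sample into blocks $(x_0,\dots,x_d,y,z)$. Let $W$ be the product of the distances from $y$ and from $z$ to the complement of the simplex $\operatorname{conv}(x_0,\dots,x_d)$. Define
$$H_0=W\,(y-z)(y-z)^{\mathsf T},\qquad H_1=(\nabla_yW-\nabla_zW)(y-z)^{\mathsf T}+2W\,\mathrm{Id}.$$
Let $\hat\Sigma$ minimize $\|\bar H_1-\Sigma^{-1}\bar H_0\|$ over admissible $\Sigma$, where bars denote averages over blocks. This is Stein's method of moments [17], with the simplex taking the place of a known region and the difference $y-z$ removing the source effect.

For $m\ge3$ there is also a joint estimator. Place the centroid of $K$ at the origin and write $\eta=(\mu,\Sigma)$. Let $\mathbf m(\eta,K)$ be the vector of moments of $(\varepsilon_1-\varepsilon_2,\ \varepsilon_1-\varepsilon_3)$ up to the fixed order given by Property 4 in Appendix C. Estimate it by the average $\hat{\mathbf m}$ over disjoint triples of replicates. Given an estimate $\hat K\in\mathcal C$ with centroid zero, let $\hat\eta$ minimize $\|\hat{\mathbf m}-\mathbf m(\eta,\hat K)\|$ over admissible $\eta$.

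### 2.4 Refinement Algorithm

A *refinement step* takes a body $L$, an accuracy $\delta$, a level $\alpha$ and a fresh set of sources.

1. Regroup at accuracy $\delta$, and form the kernels of Section 2.2.
2. For each source, average $k_t$ over all ordered $(d+1)$-tuples of distinct replicates. Divide the sources into $\lceil C_1\log(1/(\alpha\delta))\rceil$ equal batches, and estimate $T(t)$ by the median of the batch means. Do the same for $T(2t)$, and substitute in (2) to obtain $\hat Z_{U,y}$.
3. Return the body $K'$ that minimizes the largest absolute residual in (3), subject to $K'\in\mathcal S$, $\|h_{K'}-h_L\|_\infty\le\delta$ and $\|b_U'\|\le\sqrt d\,\delta$. If one of the medians is zero, return $L$.

The full algorithm has a target accuracy $\delta\le\delta_0$ and a level $\alpha$. It regroups at accuracy $\delta$, computes $\tilde K$ from half of the sources, and starts from a member of $\mathcal S$ nearest to $\tilde K$ in $d_H$. Let $J$ be the largest integer with $2^J\delta\le\delta_0$. For $k=J,J-1,\dots,1$, the algorithm performs a refinement step with accuracy $2^k\delta$, level $\alpha\delta$ and $\lceil n2^{-k-2}\rceil$ unused sources.

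## 3 Contraction Property of the Algorithm

We first bound the bias of the estimating equations, and then their variance. In this section constants do not depend on $\kappa$ unless they carry it as a subscript. The geometric facts used are collected in Property 1 of Appendix A.

**Lemma 1.** *For each $U$ there is a vector $b_U$ with $\|b_U\|\le\sqrt d\,\delta$ such that, for all $y\in\mathcal Y_U$,*
$$Z_{U,y}=\psi(y)-\langle b_U,\nu(y)\rangle+O(\kappa\delta).$$

*Proof.* The substitution $x_j=z_j+a$ gives
$$T(t)=\int_{S_0(t)\times\dots\times S_d(t)}\ \int\prod_{j=0}^df(z_j+a)\,da\,dz.\tag{4}$$
Fix $z_j=y_j-s_j\nu_j$, where $y_j\in E_j$, $\nu_j=\nu(y_j)$ and $t\le s_j\le2t$. Then $\|\nu_j-u_j\|\le\kappa$ for every $j$.

The simplices $\operatorname{conv}(u_0,\dots,u_d)$ all contain a fixed ball about the origin. For small $\kappa$ it follows that $\max_j\langle a,\nu_j\rangle\ge c\|a\|$ for all $a$. It also follows that there are weights $\lambda_j'=\lambda_j+O(\kappa)$ with $\sum_j\lambda_j'\nu_j=0$ and $\sum_j\lambda'_j=1$.

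Let $V'$ be the volume of $\{a:\langle a,\nu_j\rangle\le1\text{ for all }j\}$. Then $V'=V(1+O(\kappa))$, where $V$ is the corresponding volume for the $u_j$. The range of the map $a\mapsto(\langle a,\nu_j\rangle)_j$ is the hyperplane orthogonal to $\lambda'$. A translation therefore shows that
$$\big|\{a:\langle a,\nu_j\rangle\le w_j\text{ for all }j\}\big|=V'\Big(\sum_j\lambda_j'w_j\Big)^d\qquad(w_j>0).\tag{5}$$

If $z_j+a\in K$, then $\langle z_j+a,\nu_j\rangle\le h_L(\nu_j)+\delta$, and so $\langle a,\nu_j\rangle\le s_j+\delta\le3t$. Hence
$$z_j+a\in K\text{ for all }j\quad\Longrightarrow\quad\|a\|\le Ct.\tag{6}$$
For $\|a\|\le Ct$, Taylor's theorem, Property 1(a,b) and $t\le\sqrt\delta$ give
$$g_K(z_j+a)=-\psi(y_j)-s_j+\langle a,\nu_j\rangle+O(t\sqrt\delta).$$
Thus the set of $a$ contributing to (4) lies between the two simplices (5) with $w_j=s_j+\psi(y_j)\pm Ct\sqrt\delta$. Since $s_j+\psi(y_j)\ge t/2$, its volume is
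$$V'\Big(\Psi+\sum_j\lambda_j's_j\Big)^d\big(1+O(\sqrt\delta)\big),\qquad\text{where }\Psi=\sum_j\lambda_j'\psi(y_j).$$
On this set $f_0(z_j+a)=f_0(y_j)(1+O(t))$. Writing $\sigma$ for surface measure and using Property 1(c), we obtain
$$T(t)=t^{2d+1}\big(1+O(\sqrt\delta)\big)\int_{E_0\times\dots\times E_d}V'\,p_{\lambda'}(\Psi/t)\prod_jf_0(y_j)\,d\sigma(y_j).\tag{7}$$
The same formula holds with $2t$ in place of $t$.

Let $Q$ be the probability measure on $E_0\times\dots\times E_d$ proportional to $V'p_{\lambda'}(0)\prod_jf_0(y_j)\,d\sigma(y_j)$. Neither $Q$ nor its normalizing constant depends on $t$. Moreover
$$p_{\lambda'}(\Psi/t)=p_{\lambda'}(0)\left\{1+\gamma_{\lambda'}\Psi/t+O(\delta^2/t^2)\right\}.$$
Take logarithms in (7) at $t$ and at $2t$, and subtract. The normalizing constant cancels, leaving
$$2t\log\frac{2^{2d+1}T(t)}{T(2t)}=\mathbb E_Q[\gamma_{\lambda'}\Psi]+O\big(\delta^2/t+t\sqrt\delta\big).$$
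The remainder is $O(\kappa\delta)$ because $\delta/\kappa\le t\le\kappa\sqrt\delta$.

Let $\bar\psi_j$ be the average of $\psi$ over $E_j$ with weight $f_0\,d\sigma$. The measure $Q$ has density $1+O(\kappa)$ with respect to the product of these normalized weights. Therefore
$$\mathbb E_Q[\gamma_{\lambda'}\Psi]=\gamma_\lambda\sum_j\lambda_j\bar\psi_j+O(\kappa\delta).$$
Since $\psi=g_L-g_K$ on $\partial L$, Property 1(b) gives $\bar\psi_0=\psi(y)+O(\kappa\delta)$.

Finally, put $b_U=\sum_{j\ge1}\bar\psi_ju_j$. This vector does not depend on $y$, has norm at most $\sqrt d\,\delta$, and satisfies
$$\sum_{j\ge1}\lambda_j\bar\psi_j=\Big\langle b_U,\sum_{j\ge1}\lambda_ju_j\Big\rangle=-\lambda_0\langle b_U,\nu(y)\rangle.$$
Dividing by $\gamma_\lambda\lambda_0$ completes the proof. ∎

The three regimes arise in the variance calculation.

**Lemma 2.** *Let $m\ge d+1$, and let $\bar k_t$ be the average of $k_t$ over the ordered tuples of distinct replicates of one source. Then*
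$$\frac{\operatorname{Var}\bar k_t}{T(t)^2}\le C_\kappa\,\frac{(\delta/t)^2}{I_m(\delta)}.$$
*The same bound holds for $\operatorname{Var}(\bar k_{2t})/T(2t)^2$.*

*Proof.* Put $q=\delta^{(d-1)/2}$. By (7) and Property 1(d), $T(t)\ge c_\kappa\,q\,t^{2d+1}$. By (6), for points $x_j\in K$,
$$k_t(x_0,\dots,x_d)\le Ct^d\prod_j1\{x_j\in S_j(t)+CtB\}.$$
By Property 1(c,d), the set $S_j(t)+CtB$ has probability at most $Ct$ under $f$. For $j=0$ it has probability at most $Cqt$.

Disjoint tuples are independent. The proportion of pairs of tuples that share exactly $l\ge1$ indices is at most $Cm^{-l}$. Such a pair involves $2d+2-l$ distinct observations. For the product of the two kernels to be nonzero, each observation must lie in a set of probability at most $Ct$, and at least one must lie in a set of probability at most $Cqt$. The expected product is therefore at most $Cq\,t^{4d+2-l}$. Hence
$$\frac{t^2}{\delta^2}\cdot\frac{\operatorname{Var}\bar k_t}{T(t)^2}\le\frac{C_\kappa t^2}{\delta^2q}\sum_{l=1}^{d+1}(mt)^{-l}.$$
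By the definition of $t$ there are three cases.

- If $t=\kappa\sqrt\delta\le1/m$, the right side is at most $C_\kappa(m\delta)^{-(d+1)}$.
- If $t=1/m$, it is at most $C_\kappa m^{-2}\delta^{-(d+3)/2}$.
- If $t=\delta/\kappa\ge1/m$, it is at most $C_\kappa m^{-1}\delta^{-(d+1)/2}$.

Each of these is at most $C_\kappa/I_m(\delta)$. The argument for $2t$ is the same. ∎

**Theorem 1.** *Let $d\ge2$ and $m\ge d+1$. The constants $\kappa,\delta_0,C_1,C$ can be chosen so that the following holds. Suppose that $K,L\in\mathcal S$, $d_H(K,L)\le\delta\le\delta_0$, $0<\alpha\le1/2$ and*
$$nI_m(\delta)\ge C\log\frac1{\alpha\delta}.\tag{8}$$
*Then, with probability at least $1-\alpha$, a refinement step returns a body $K'$ with $d_H(K',K)\le\delta/2$.*

*Proof.* After regrouping, $I_m(\delta)\le2$. For any given $C_2\ge2$, condition (8) with $C$ large ensures that each batch has at least $C_2/I_m(\delta)$ sources. Take $C_2$ large in terms of $\kappa$. By Lemma 2 and Chebyshev's inequality, each batch mean then has relative error at most $\kappa\delta/t$ with probability at least $3/4$.

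There are at most $C_\kappa\delta^{-(d-1)/2}$ kernels. For $C_1$ large, Hoeffding's inequality and a union bound show that, with probability at least $1-\alpha$, all the medians have relative error at most $\kappa\delta/t$. On that event $|\hat Z_{U,y}-Z_{U,y}|\le C\kappa\delta$ for all $U$ and $y$.

By Lemma 1, the true body and the vectors $b_U$ are feasible and have residuals $O(\kappa\delta)$ in (3). So the minimizer also has residuals $O(\kappa\delta)$. With $a_U=b_U-b_U'$, subtraction gives
$$\big|g_{K'}(y)-g_K(y)-\langle a_U,\nu(y)\rangle\big|\le C\kappa\delta\tag{9}$$
for $y\in\mathcal Y_U$. Every boundary point with normal in $\Omega_U$ is within $\kappa\sqrt\delta$ of $\mathcal Y_U$. By Property 1(a,b) and $\|a_U\|\le C\delta$, inequality (9) extends to all such points.

Suppose that $\Omega_U$ meets $\Omega_{U'}$. The map $\nu$ is onto the sphere, so (9) gives $|\langle a_U-a_{U'},v\rangle|\le C\kappa\delta$ on a fixed open subset of the sphere. Hence $\|a_U-a_{U'}\|\le C\kappa\delta$. Since the sphere is connected, (9) holds on all of $\partial L$ with a single vector $a$ of norm at most $C\delta$.

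For $y\in\partial L$, Property 1 gives
$$g_{K'+a}(y)=g_{K'}(y-a)=g_{K'}(y)-\langle a,\nu(y)\rangle+O(\delta^{3/2}).$$
Thus $|g_{K'+a}-g_K|\le C\kappa\delta$ on $\partial L$. By Property 1(b), such a bound also holds within distance $C\delta$ of $\partial L$. That neighborhood contains both $\partial K$ and $\partial(K'+a)$. Each of these two convex bodies therefore lies within distance $C\kappa\delta$ of the other. This last constant does not depend on $\kappa$, so we may fix $\kappa$ with $C\kappa\le1/2$. ∎

## 4 Asymptotic Properties of Estimators

### 4.1 Consistency

Theorem 1 needs a starting value near $K$. We show that the covering estimator provides one, and that it does so without smoothness. Two classical results are used.

**Lemma 3 (Results from [18, 19]).**

(a) *(Helly) If finitely many convex sets in $\mathbb R^d$ have no common point, then some $d+1$ or fewer of them have no common point.*

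(b) *(Bronshtein) For $d\ge2$ and $0<\delta\le1$, the convex bodies in $RB$ have a $\delta$-net in Hausdorff distance with at most $\exp(C\delta^{-(d-1)/2})$ members.*

The next lemma says that if every translate of a body misses part of the error distribution, then samples often fail to fit in it. For $m=d+1$ it is a form of the fractional Helly theorem [20]. The deletion argument in the proof is that of [21].

**Lemma 4.** *Let $L$ be a convex body with $\mathbb P(\varepsilon_1\notin L+a)\ge\delta>0$ for every $a$. For $m\ge d+1$,*
$$\mathbb P\big(\{\varepsilon_1,\dots,\varepsilon_m\}\text{ fits in }L\big)\le\exp\left(-c\min\{m\delta,(m\delta)^{d+1}\}\right).$$

*Proof.* The sample fits exactly when the convex sets $\varepsilon_j-L$ have a common point. Define the *value* of a finite family of these sets to be its common point of least norm, or the symbol $\emptyset$ if there is no common point.

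Every family has a subfamily of size at most $d+1$ with the same value. For the value $\emptyset$ this is Helly's theorem. For a value $a\neq0$, apply that theorem to the family together with the open ball of radius $\|a\|$ about the origin. For the value $0$, any one set will do. Consequently, at most $d+1$ members of a family change its value when deleted individually.

Put $M=\lceil2(d+1)/\delta\rceil$ and consider $M+1$ independent sets. By exchangeability, deleting the last one changes the value with probability at most $(d+1)/(M+1)\le\delta/2$. On the other hand, if the first $M$ sets have value $a\neq\emptyset$, the last set misses $a$ with conditional probability at least $\delta$. Hence $M$ points fit in $L$ with probability at most $1/2$.

If $m\ge M$, independent blocks give the bound $2^{-\lfloor m/M\rfloor}\le\exp(-cm\delta)$. If $m<M$, regard the $m$ points as a random subset of $M$ points. When the $M$ points do not fit, some $d+1$ of them do not fit. The subset contains those $d+1$ points with probability $\binom m{d+1}\big/\binom M{d+1}\ge c(m\delta)^{d+1}$. ∎

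**Theorem 2.** *Let $d\ge2$, $m\ge d+1$ and $K\in\mathcal C$. There is a constant $C_0$ such that, for $0<\delta\le1$,*
$$\mathbb P\{d_V(\tilde K,K)>C_0\delta\}\le\exp\left(C\delta^{-(d-1)/2}-cn\min\{m\delta,(m\delta)^{d+1}\}\right).$$

*Proof.* Enlarge each member of the net in Lemma 3(b) by $\delta B$. After a translation of $\tilde K$, one of the resulting bodies $L$ satisfies $\tilde K\subset L\subset\tilde K+2\delta B$. All $n$ samples fit in $L$, and $|L\setminus\tilde K|\le C\delta$.

Suppose that $d_V(\tilde K,K)>C_0\delta$. Since $|\tilde K|\le|K|$, we have $|K\setminus(\tilde K+a)|\ge C_0\delta/2$ for every $a$. For $C_0$ large, $L$ therefore satisfies the hypothesis of Lemma 4. A union bound over the enlarged members of the net that satisfy this hypothesis gives the result. ∎

### 4.2 Information in a Single Source

In this subsection $\mu=0$, $\Sigma=\mathrm{Id}$, and the source effects are independent standard normal vectors. Let $P_K$ be the law of the sample $X=(X_1,\dots,X_m)$ from one source, whose effect is $A$. The *cap of depth $s$* of a body $K$ in direction $u$ is $\{x\in K:\langle x,u\rangle\ge h_K(u)-s\}$.

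**Lemma 5.** *Let $d\ge1$ and $m\ge2$. Let $K\in\mathcal S$ lie in $RB$ and be an intersection of balls of radius $R$. Suppose that $K'\subset K$ is a convex body and that $D=K\setminus K'$ lies in a cap of $K$ of depth $\delta\le c$. Then*
$$\mathrm{KL}(P_{K'}\,\|\,P_K)\le C\,I_m(\delta)\log\left(2+\frac1{m\delta}\right).$$

*Proof.* Let $u$ be the direction of the cap. By Property 2 in Appendix A, $v:=\mathbb P(\varepsilon_1\in D)\le C\delta^{(d+1)/2}$. All probabilities here are computed under the region $K$.

Let $E$ be the event that some $\varepsilon_j$ lies in $D$. Then $P_{K'}$ is the law of $X$ given $E^c$. With $\xi=\mathbb P(E\mid X)$, this means
$$\frac{dP_{K'}}{dP_K}=\frac{1-\xi}{(1-v)^m}.$$
The divergence is thus at most $-m\log(1-v)\le Cm\delta^{(d+1)/2}$, which proves the lemma when $m\delta\ge1$.

Assume from now on that $m\delta<1$, so that $(1-v)^m\ge c$. Put $\xi_j=\mathbb P(\varepsilon_j\in D\mid X)$. Bounding the divergence by the chi-square divergence and using $\xi\le\sum_j\xi_j$, we get
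$$\mathrm{KL}(P_{K'}\,\|\,P_K)\le C\,\mathbb E\xi^2\le C\left(m\,\mathbb E\xi_1^2+m^2\,\mathbb E\xi_1\xi_2\right).\tag{10}$$

*Step 1: the cross term.* Given $X$, let $\varepsilon'$ be a conditionally independent copy of the vector of errors. Then $\mathbb E\xi_1\xi_2=\mathbb P(\varepsilon_1\in D,\ \varepsilon_2'\in D)$. On this event
$$\langle\varepsilon_2-\varepsilon_1,u\rangle=\langle\varepsilon_2'-\varepsilon_1',u\rangle\ge-\delta,$$
so both $\varepsilon_1$ and $\varepsilon_2$ lie in the cap of depth $2\delta$. Hence $m^2\,\mathbb E\xi_1\xi_2\le Cm^2\delta^{d+1}\le CI_m(\delta)$.

*Step 2: localizing the source effect.* Let $Y$ be $A$ plus an independent vector that is uniform on $m^{-1}B$. Put $\zeta=\mathbb P(\varepsilon_1\in D\mid X,Y)$. By Jensen's inequality,
$$\mathbb E\xi_1^2\le\mathbb E\zeta^2=\mathbb E\big[\zeta\,1\{\varepsilon_1\in D\}\big].\tag{11}$$
Let $\pi$ denote the conditional density of $A$ given $\mathcal G=\sigma(Y,X_2,\dots,X_m)$, and also the corresponding measure. It is proportional to $\phi_{0,\mathrm{Id}}(a)\prod_{j\ge2}f_0(X_j-a)$ on the convex set
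$$F=(Y+m^{-1}B)\cap\bigcap_{j\ge2}(X_j-K).$$
On $F$ we have $\|\nabla\log\pi\|\le\|Y\|+1+mR$, and $F$ has diameter at most $2/m$. The ratio of any two values of $\pi$ on $F$ is therefore at most $\Gamma:=C\exp\|Y\|$. Since $\varepsilon_1$ is independent of $(A,\mathcal G)$, Bayes' formula gives
$$\zeta\le C\,\frac{\pi(X_1-D)}{\pi(X_1-K)}.\tag{12}$$

*Step 3: the posterior rank.* For $z\in F$ let $\tau(z)=h_F(u)-\langle z,u\rangle$. Put
$$s=\tau(A),\qquad V=\pi\{\tau\le s\},\qquad w=\delta\min\{\sqrt\delta,1/m\}^{d-1},\qquad\beta=\Gamma\,\|\pi\|_\infty\,w.$$
Given $\mathcal G$, the variable $V$ is uniform on $(0,1)$. We claim that
$$\zeta\le C\beta/V\qquad\text{on }\{\varepsilon_1\in D\}.\tag{13}$$

Both $K$ and $F$ are intersections of balls of radius $R'=\max(R,1)$, so Property 2 applies to both. Put $\theta=r/(32R')$. The sets $F\cap(X_1-D)$ and $\{\tau\le\delta/\theta^2\}$ each have thickness $O(\delta)$ in direction $u$ and diameter $O(\min\{\sqrt\delta,1/m\})$. Each therefore has $\pi$-measure at most $C\|\pi\|_\infty w$. If $s\le\delta/\theta^2$, it follows that $V\le C\beta$, and (13) holds because $\zeta\le1$.

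Suppose instead that $s>\delta/\theta^2$. Let $p$ be the point of $K$ with outer normal $u$. For $z\in F$ with $\tau(z)\le s/2$, set $a=A+\theta(z-A)\in F$ and
$$x=X_1-a-p=(\varepsilon_1-p)-\theta(z-A).$$
Then $\langle x,u\rangle\le-\theta s/2$. By Property 2,
$$\|x\|^2\le16R'(\delta+\theta^2s)\le32R'\theta^2s=r\theta s\le-2r\langle x,u\rangle.$$
This says that $X_1-a$ lies in the ball $p-ru+rB$, which is contained in $K$.

Hence $F\cap(X_1-K)$ contains a copy of $\{\tau\le s/2\}$ scaled by $\theta$. By convexity, $|\{\tau\le s/2\}|\ge2^{-d}|\{\tau\le s\}|$. It follows that $\pi(X_1-K)\ge cV/\Gamma$. Together with (12), this proves (13).

*Step 4: averaging.* The function $\varphi(x)=x\log(2+1/x)$ is increasing and concave, and $\int_0^1\min(1,x/y)\,dy\le C\varphi(x)$. Also $\beta$ is $\mathcal G$-measurable, and $(\beta,V)$ is independent of $\varepsilon_1$. So (11), (13) and $\zeta\le1$ give
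$$\mathbb E\xi_1^2\le Cv\,\varphi(\mathbb E\beta).$$
The expectation $\mathbb E[\Gamma\|\pi\|_\infty]$ is the integral of $\Gamma$ times the supremum over $a$ of the joint density of $(A,Y,X_2,\dots,X_m)$. It is therefore at most
$$Cm^d\int \exp(\|y\|)\sup_{\|b\|\le1}\phi_{0,\mathrm{Id}}(y+b)\,dy\ \left(\int\sup_{\|b\|\le1/m}f(x+b)\,dx\right)^{m-1}.$$
The last integral is at most $1+C/m$. Thus $\mathbb E\beta\le Cm^dw$.

Since $m\delta<1$, we have $m^dw\ge(m\delta)^d$ and
$$mv\cdot m^dw\le C\min\{(m\delta)^{d+1},\ m^2\delta^{(d+3)/2}\}=CI_m(\delta).$$
Hence $m\,\mathbb E\xi_1^2\le CI_m(\delta)\log(2+1/(m\delta))$. Substituting in (10) completes the proof. ∎

We combine Lemma 5 with the following forms of the inequalities of Fano and Assouad.

**Lemma 6 (Results from [22]).**

(a) *Suppose that $M\ge16$ and $\mathrm{KL}(Q_k\|Q_0)\le\frac14\log M$ for $1\le k\le M$. Then every estimator of $k$ is wrong with probability at least $1/2$ under some $Q_k$.*

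(b) *Let $Q_\omega$ be indexed by $\omega\in\{0,1\}^M$. Suppose that whenever two indices differ in one coordinate, the divergence in at least one direction is at most $1/50$. Then every estimator satisfies $\mathbb E_\omega\|\hat\omega-\omega\|_1\ge0.45M$ for some $\omega$.*

For $d\ge2$ and small $\delta$, Property 3 in Appendix B provides balls $K_\omega$ with up to $M\asymp\delta^{-(d-1)/2}$ dents. Suppose that $K_{\omega'}$ is obtained from $K_\omega$ by adding one dent. Then Lemma 5 and (1) give
$$\mathrm{KL}\big(P_{K_{\omega'}}^{\otimes n}\,\big\|\,P_{K_\omega}^{\otimes n}\big)\le C\,nI_m(\delta)\log\left(2+\frac1{m\delta}\right).\tag{14}$$

### 4.3 Rates of Convergence

The main theorem follows by combining the preceding results.

**Theorem 3.** *Let $d\ge2$. For all $n\ge1$ and $m\ge d+1$, with $N=nm$,*
$$c\,\rho(n,m)\le\mathcal M_H(n,m)\le C\,\rho(n/\log N,\ m).$$
*If $m\ge n^{2/(d-1)}$, then $\mathcal M_H(n,m)\asymp(\log N/N)^{2/(d+1)}$.*

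*More precisely, let $\delta\le\delta_0$ and $0<\alpha\le1/2$ satisfy (8) with a sufficiently large constant. Then the algorithm of Section 2.4 has $d_H$-error at most $\delta$ with probability at least $1-\alpha$.*

*Proof.* We begin with the last statement. After regrouping, $I_m(\delta)\le2$, so (8) makes $n$ at least a large multiple of $\log(1/(\alpha\delta))$. The refinement steps then use at most $n/4+J\le n/2$ sources.

Apply Theorem 2 with a small fixed accuracy. Because $d_V$ and $d_H$ give the same compact topology, the starting value is within $\delta_0/2\le2^J\delta$ of $K$ in $d_H$, except with probability $\exp(C-cn)\le\alpha/2$.

By (1), the step with index $k$ satisfies
$$\lceil n2^{-k-2}\rceil\,I_m(2^k\delta)\ge nI_m(\delta)/4.$$
Theorem 1 therefore applies to each step, conditionally on the earlier data, and halves the error bound except with probability $\alpha\delta$. The total failure probability is at most $\alpha/2+J\alpha\delta\le\alpha$.

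For the upper bound on $\mathcal M_H$, take $\alpha=1/4$ and $\delta=C'\rho(n/\log N,m)$. Then $\delta\ge1/N$ and $nI_m(\delta)\ge C'\log N$, so (8) holds for large $C'$. If this $\delta$ exceeds $\delta_0$, the bound is immediate because $d_H$ is bounded on $\mathcal S$.

For the lower bound, consider the $M$ bodies with exactly one dent. By Property 3(c), any two of them are at $d_H$-distance at least $\delta/2$. Let $Q_0$ be the law of the data under the ball with no dent. Take $\delta=c'\rho(n,m)$, so that $nI_m(\delta)\le c'$. The bound (14) is then at most $Cc'\log(1/\delta)$, which is at most $\frac14\log M$ for small $c'$. Lemma 6(a) gives $\mathcal M_H\ge\delta/4$.

If $m\ge n^{2/(d-1)}$, take instead $\delta=c'(\log N/N)^{2/(d+1)}$. Then $m\delta\ge c'$ and $\log M\ge c\log N$. The bound (14) is at most $Cc'\log(2+1/c')\log N$, so Lemma 6(a) applies again for small $c'$. In this range $\rho(n/\log N,m)=(\log N/N)^{2/(d+1)}$, and the two bounds match. ∎

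The bounds in Theorem 3 never differ by more than a factor $C(\log N)^{2/(d+1)}$.

Some condition on $m$ is necessary. The difference of two replicates has the same law under $(\mu,\Sigma,K)$ as under $(-\mu,\Sigma,-K)$. With $m=2$ and sufficiently diffuse source effects, these two models are arbitrarily close in total variation. For $d\ge2$, uniformly consistent estimation therefore needs $m\ge3$. In the plane, Theorem 3 covers every $m$ for which it is possible.

We next drop the smoothness assumption. Recall that $N^{-2/(d+1)}$ is the minimax rate in volume when the source effects are known [8].

**Theorem 4.** *Let $d\ge2$ and $m\ge d+1$. Then*
$$c\,\rho(n\log N,\ m)\le\mathcal M_V(n,m)\le C\max\left\{N^{-2/(d+1)},\ (nm^{d+1})^{-2/(3d+1)}\right\}.$$
*Along any sequence of designs $(n,m)$, we have $\mathcal M_V=O(N^{-2/(d+1)})$ if and only if $m/n^{2/(d-1)}$ is bounded away from zero. In that case the covering estimator attains this rate.*

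*Proof.* The upper bound follows from Theorem 2, with $\delta$ a large multiple of the stated maximum. The second term of the maximum is at most a constant times the first when $m/n^{2/(d-1)}$ is bounded below.

Suppose that $\delta$ is small and that the right side of (14) is at most $1/50$. Given any estimator, let $K_{\hat\omega}$ be the dented ball nearest to it in $d_V$. By Lemma 6(b), for some $\omega$ we have $\|\hat\omega-\omega\|_1\ge M/10$ with probability at least $0.35$. By Property 3(d) and the triangle inequality,
$$\mathcal M_V\ge cM\delta^{(d+1)/2}\ge c\delta.$$
The choice $\delta=c'\rho(n\log N,m)$ meets the condition for small $c'$. This proves the lower bound.

Finally, suppose that $\epsilon=(m^{d-1}/n^2)^{1/(d+1)}$ tends to zero along a subsequence. Fix $x>0$ and take $\delta=xN^{-2/(d+1)}$, so that $m\delta=x\epsilon$. The right side of (14) is at most
$$Cx^{(d+3)/2}\,\epsilon\log\big(2+1/(x\epsilon)\big),$$
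which tends to zero. Since $x$ is arbitrary, $N^{2/(d+1)}\mathcal M_V\to\infty$ along the subsequence. ∎

In one dimension $K=[\tau_l,\tau_u]$, and $d_H$ is half the error in the width $w=\tau_u-\tau_l$. Here we obtain the exact order. Its logarithmic factor is the effect found by Woodroofe [23] for densities that vanish linearly at an endpoint. For $n=1$ the rate agrees with that of [3].

**Theorem 5.** *Let $d=1$. For all $n\ge1$ and $m\ge2$,*
$$\mathcal M_H(n,m)\asymp\frac1{m\sqrt{n\log2n}}.$$

*Proof.* For the lower bound, let $r_1=(r+R)/2$ and compare $[-r_1,r_1]$ with $[-r_1,r_1-\delta]$, where $\delta=c'/(m\sqrt{n\log2n})$. By Lemma 5, the divergence for $n$ sources is at most $Cn(m\delta)^2\log(2+1/(m\delta))$. This is below $1/50$ for small $c'$, and Lemma 6(b) with $M=1$ applies.

For the upper bound, let $\tilde w$ be the largest sample range among the first $\lceil n/2\rceil$ sources, and put $\Delta=w-\tilde w\ge0$. Splitting a sample into two halves shows that, for $x\le r$, its range is at least $w-2x$ with probability at least $(1-\exp(-cmx))^2$. It follows that $\Delta\le C/(m\sqrt n)$ with probability at least $0.95$. This settles the case of bounded $n$.

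For large $n$, condition on a value of $\tilde w$ for which this bound holds. Put $a=n^{-2/5}/m$ and $b=n^{-3/10}/m$, so that $\Delta\le a$. For two replicates from an unused source, the variable $S=\tilde w-(X_{ij}-X_{ik})$ has density
$$\int_0^{s+\Delta}f(\tau_u-x)f(\tau_l+s+\Delta-x)\,dx=\gamma\,(s+\Delta)+O(s^2),\qquad a\le s\le b,$$
where $\gamma=f(\tau_l)f(\tau_u)$. Define
$$q_0(s)=\frac2{b^2-a^2}\,1_{[a,b]}(s),\qquad q_1(s)=\Big(\frac1s-\frac2{a+b}\Big)1_{[a,b]}(s).$$
Then $\int sq_0=1$, $\int sq_1=0$, $|q_1(s)|\le2/s$ and $\ell:=\int q_1\asymp\log n$. Let $T_0$ and $T_1$ be the averages of $q_0(S)$ and $q_1(S)$ over all ordered pairs within the unused sources. Their means are
$$\mathbb ET_0=\gamma+O(n^{-1/5}),\qquad\mathbb ET_1=\gamma\Delta\ell+O(b^2).$$

We have $\mathbb Eq_1(S)^2\le C\log n$. Given one of the two errors, the conditional mean of $q_1(S)$ is $O(\log n)$, and it vanishes unless that error is within $2b$ of an endpoint. Counting overlapping pairs gives
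$$\operatorname{Var}T_1\le\frac Cn\left(\frac{\log n}{m^2}+\frac{b\log^2n}m\right)\le\frac{C\log n}{nm^2}.$$
In the same way, $\operatorname{Var}T_0\le Cn^{-1}\{(mb)^{-2}+(mb)^{-1}\}\le Cn^{-2/5}$.

Set $\hat w=\tilde w+T_1/(\ell T_0)$ when $T_0>0$, and $\hat w=\tilde w$ otherwise. By Chebyshev's inequality, with conditional probability at least $0.9$,
$$|\hat w-w|\le C\left(\Delta n^{-1/5}+\frac{b^2}{\log n}+\frac1{m\sqrt{n\log n}}\right)\le\frac C{m\sqrt{n\log n}}.$$
This proves the upper bound. ∎

The slower rate for the region does not carry over to the parent covariance.

**Theorem 6.** *Let $d\ge1$ and $K\in\mathcal C$.*

(a) *If $m\ge d+3$, then $\mathbb E\|\hat\Sigma-\Sigma\|^2\le C/N$.*

(b) *If $m\ge3$ and $K$ has centroid zero, then for any estimator $\hat K\in\mathcal C$ with centroid zero,*
$$\|\hat\eta-\eta\|\le C\,d_V(\hat K,K)+O_P(N^{-1/2}),$$
*uniformly in the parameters.*

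*Proof.* (a) We may evaluate the statistics at the errors. Condition on $x_0,\dots,x_d$. The function $W$ is Lipschitz and vanishes outside $K\times K$. On that set, the operator $\nabla_y-\nabla_z$ maps the log density of $(y,z)$ to $-\Sigma^{-1}(y-z)$. Integration by parts gives $\mathbb EH_1=\Sigma^{-1}\mathbb EH_0$.

With probability at least $c$, the simplex contains a fixed ball of radius $c$ inside $K$. Hence $\mathbb EH_0\succeq c\,\mathrm{Id}$. The definition of $\hat\Sigma$ now gives
$$\|\hat\Sigma-\Sigma\|\le C\big(\|\bar H_0-\mathbb EH_0\|+\|\bar H_1-\mathbb EH_1\|\big).$$
Both statistics are bounded, and there are at least $N/(2d+6)$ independent blocks.

(b) The centroid and the moments are Lipschitz functions of the region with respect to the volume of the symmetric difference. Hence $\|\mathbf m(\eta',\hat K)-\mathbf m(\eta',K)\|\le Cd_V(\hat K,K)$ for every admissible $\eta'$. By Property 4 and the definition of $\hat\eta$,
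$$c\|\hat\eta-\eta\|\le\|\mathbf m(\hat\eta,K)-\mathbf m(\eta,K)\|\le Cd_V(\hat K,K)+2\|\hat{\mathbf m}-\mathbf m(\eta,K)\|.$$
The last term has mean square at most $C/N$. ∎

For $d=1$ and $m\ge3$, Theorems 5 and 6 account for every identifiable parameter. The width is estimable at rate $1/(m\sqrt{n\log2n})$. The parent scale, and the position of the parent mean relative to the bounds, are estimable at rate $N^{-1/2}$.

## 5 Application

Consider two samples $\mathbf x$ and $\mathbf y$, and a between-source distribution $G$. The likelihood ratio for a common source has numerator
$$\int\prod_{z\in\mathbf x\cup\mathbf y}f(z-a)\,dG(a).$$
It vanishes whenever the pooled sample does not fit in $K$, however rare the two samples are under $G$. This is the protection against Lindley's paradox proposed in [3]. In practice $K$ must be learned from a database, and an estimate that is too small can assign a ratio of zero to samples that do share a source.

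An *exclusion rule* is a family of finite point sets, which it declares incompatible with a common source. We say that it has *margin $\delta$* at $K$ if it excludes no set that fits in $K$, and excludes every set that does not fit in $K+\delta B$.

**Corollary 1.** *Let $d\ge2$ and $m\ge d+1$. Consider the smallest margin that a rule learned from $n$ sources with $m$ replicates can guarantee with probability $3/4$, uniformly over the model with $K\in\mathcal S$. This margin lies between $c\,\rho(n,m)$ and $C\rho(n/\log N,m)$.*

*Proof.* Suppose that $d_H(\hat K,K)\le\delta$. Then $K$ fits in $\hat K+\delta B$, which fits in $K+2\delta B$. The rule that excludes the sets not fitting in $\hat K+\delta B$ therefore has margin $2\delta$. Theorem 3 gives the upper bound.

Conversely, take two different bodies with one dent of depth $\delta$ each. By Property 3(c), the first contains a pair of points that does not fit in the second enlarged by $(\delta/3)B$. No rule has margin $\delta/3$ at both bodies. A rule with that margin at the true body would thus identify the dent. By the proof of Theorem 3, this cannot be done with probability $3/4$ when $\delta=c'\rho(n,m)$. ∎

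The probability in Corollary 1 refers only to the database. When the estimate is accurate, the rule makes no false exclusion in any later case, for any sample sizes and any source effect. This includes sources from subpopulations that the database does not represent.

## 6 Conclusion

We have determined how much accuracy is lost when a truncation region must be learned from sources in unknown positions. With a fixed number of replicates, the error for a smooth region is, up to logarithms, the square root of the single-sample error. For $d\ge2$ the loss decreases through an intermediate regime and disappears when $m$ reaches the order $n^{2/(d-1)}$, or equivalently $N^{2/(d+1)}$. Below that point, a database of given size determines the region better with more replicates and fewer sources.

Several questions remain open. Theorem 3 leaves a logarithmic gap below the threshold, and it does not cover $3\le m\le d$. For regions without smoothness, Theorem 4 finds the threshold but not the exact rate below it. For $d\ge2$ we do not know whether the position of the parent mean relative to the region can be estimated at rate $N^{-1/2}$. Finally, our constants depend on the dimension, and we have not studied the computational cost of the estimators.

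## Appendix A: Properties of Convex Bodies

**Property 1.** *Let $K,L\in\mathcal S$.*

(a) *On $\{g_K\ge-r/2\}$, the gradient $\nabla g_K$ is a $C$-Lipschitz unit vector field. On $\partial K$ it is the outer normal.*

(b) *If $\|h_K-h_L\|_\infty\le\delta\le c$, then $|g_K-g_L|\le\delta$ everywhere, and $\|\nabla g_K-\nabla g_L\|\le C\sqrt\delta$ on $\{g_L\ge-r/4\}$.*

(c) *The map $(y,s)\mapsto y-s\nu(y)$ is a bi-Lipschitz bijection from $\partial L\times[-r/2,r/2]$ onto $\{|g_L|\le r/2\}$. Its Jacobian is $1+O(|s|)$ almost everywhere.*

(d) *For $0<x\le c$, the part of $\partial L$ within distance $x$ of a boundary point has surface measure of order $x^{d-1}$. The part whose normal is within $x$ of a given unit vector has measure at least $cx^{d-1}$.*

*Proof.* Write $K=K_0+rB$, and let $\Pi$ be the nearest-point projection onto $K_0$. Outside $K_0$ we have $g_K(x)=\|x-\Pi x\|-r$, with gradient $(x-\Pi x)/\|x-\Pi x\|$. Since $\Pi$ is 1-Lipschitz, (a) follows.

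The first claim in (b) follows from the definition of $g_K$. For the second, expand $g_K-g_L$ along a step of length $\sqrt\delta$ in the direction of its gradient. By (a), this gives $\sqrt\delta\,\|\nabla g_K-\nabla g_L\|\le2\delta+C\delta$.

The map in (c) has the Lipschitz inverse $x\mapsto(x-g_L(x)\nabla g_L(x),\,-g_L(x))$. Its Jacobian is $\det(\mathrm{Id}-s\,D\nu)$, and $D\nu$ is bounded by (a).

By (a), in a neighborhood of fixed size of any boundary point, $\partial L$ is a graph with bounded slope over the tangent plane. This gives the first claim in (d). The second follows because $\nu$ is Lipschitz and onto the sphere. ∎

**Property 2.** *If $F$ is an intersection of closed balls of radius $R'$, then each cap of $F$ of depth $s$ has diameter at most $\sqrt{8R's}$.*

*Proof.* Let $z,z'$ lie in the cap. Any ball of radius $R'$ containing both points contains the ball of radius $\|z-z'\|^2/(8R')$ about their midpoint. Hence $F$ contains that ball. The midpoint lies in the cap, so this radius is at most $s$. ∎

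## Appendix B: Construction of the Dented Balls

**Property 3.** *Let $d\ge2$ and $r_1=(r+R)/2$. For $\delta\le c$ there are $M\asymp\delta^{-(d-1)/2}$ unit vectors $v_k$ and disjoint sets $D_k\subset r_1B$ such that the bodies*
$$K_\omega=r_1B\setminus\bigcup_{k:\,\omega_k=1}D_k,\qquad\omega\in\{0,1\}^M,$$
*have the following properties.*

(a) *$K_\omega$ belongs to $\mathcal S$ and is an intersection of balls of radius $R$.*

(b) *$|D_k|\ge c\delta^{(d+1)/2}$, and $\langle x,v_k\rangle\ge r_1-C\delta$ on $D_k$.*

(c) *The width of $K_\omega$ in direction $v_k$ is $2r_1-\omega_k\delta$.*

(d) *$d_V(K_\omega,K_{\omega'})\ge c\,\delta^{(d+1)/2}\|\omega-\omega'\|_1$.*

*Proof.* Let $\chi:[0,\infty)\to[0,1]$ be smooth, with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$. Choose a large constant $b$ and then a larger constant $b'$. Let $\{v_k\}$ be a maximal $b'\sqrt\delta$-separated set of unit vectors with first coordinate at least $3/4$. Define
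$$h_\omega(u)=r_1-\delta\sum_k\omega_k\,\chi\left(\frac{\|u-v_k\|^2}{b^2\delta}\right).$$
The summands have disjoint supports, and the spherical Hessian of $h_\omega$ is $O(b^{-2})$. The eigenvalues of $\nabla^2h_\omega+h_\omega\mathrm{Id}$ therefore lie in $(r,R)$.

It follows that $h_\omega$, $h_\omega-r$ and $R-h_\omega$ are support functions [18, Section 2.5]. Let $K_\omega$ be the body with support function $h_\omega$. It has $rB$ as a Minkowski summand and is itself a summand of $RB$. This gives (a), and (c) is immediate.

Let $D_k$ be the part of $r_1B$ removed when only the $k$th coordinate of $\omega$ equals one. Because the summands have disjoint supports, $K_\omega$ has the stated form. The set $D_k$ contains $\{x\in r_1B:\langle x,v_k\rangle>r_1-\delta\}$. Conversely, each $x\in D_k$ satisfies $\langle x,u\rangle>r_1-\delta$ for some unit vector $u$ within $b\sqrt\delta$ of $v_k$. Hence $\|x\|\ge r_1-\delta$ and $\|x-r_1v_k\|\le C\sqrt\delta$, with $C$ independent of $b'$. This proves (b), and shows that the $D_k$ are disjoint for large $b'$.

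For (d), note first that for every $a$,
$$|K_\omega\triangle(K_{\omega'}+a)|\ge|K_\omega\triangle K_{\omega'}|-C\|a\|.$$
The left side is also at least $c\min(\|a\|,1)$. For small $a$, this holds because the symmetric difference contains the part of $r_1B\triangle(r_1B+a)$ with negative first coordinate, where there are no dents. For $a$ bounded away from zero, it holds because both bodies are within volume $C\delta$ of the ball. The two bounds together give $d_V(K_\omega,K_{\omega'})\ge c|K_\omega\triangle K_{\omega'}|$, and (d) follows from (b). ∎

## Appendix C: Moments of Within-Source Differences

Let $\mathbf m_k(\eta,K)$ be the vector of moments of $(\varepsilon_1-\varepsilon_2,\ \varepsilon_1-\varepsilon_3)$ up to order $k$.

**Property 4.** *There are $k$ and $c>0$ such that*
$$\|\mathbf m_k(\eta,K)-\mathbf m_k(\eta',K)\|\ge c\|\eta-\eta'\|$$
*for all admissible $\eta,\eta'$ and all $K\in\mathcal C$ with centroid zero.*

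*Proof.* Let $\ell_\eta$ be the cumulant generating function of $\varepsilon_1$. It is real analytic on $\mathbb R^d$. The pair of differences has cumulant generating function $\ell_\eta(s+s')+\ell_\eta(-s)+\ell_\eta(-s')$. Taking mixed derivatives, as in Kotlarski's argument [12], shows that every cumulant of $\varepsilon_1$ of order at least two is a polynomial in the moments of the pair.

Suppose that the property fails. Then there are $K_k$ and $\eta_k\ne\eta_k'$ with
$$\|\mathbf m_k(\eta_k,K_k)-\mathbf m_k(\eta_k',K_k)\|\le\|\eta_k-\eta_k'\|/k.$$
Along a subsequence, $K_k\to K$, $\eta_k\to\eta$, $\eta_k'\to\eta'$, and $(\eta_k-\eta_k')/\|\eta_k-\eta_k'\|$ tends to a unit vector $v$. The moments and their derivatives in $\eta$ are jointly continuous in $(\eta,K)$.

If $\eta\ne\eta'$, all moments of the pair agree at $(\eta,K)$ and $(\eta',K)$. Then $\ell_\eta-\ell_{\eta'}$ is linear, so the two error laws are translates of each other. They have the same compact support and hence are equal. This forces $\eta=\eta'$, a contradiction.

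If $\eta=\eta'$, the derivative of every moment in direction $v$ vanishes. Hence $\partial_v\ell_\eta(s)$ is linear in $s$. Let $p=\partial_v\log\phi_{\mu,\Sigma}$, which is a nonconstant polynomial. Then
$$\partial_v\ell_\eta(s)=\frac{\mathbb E[p(\varepsilon_1)\exp\langle s,\varepsilon_1\rangle]}{\mathbb E\exp\langle s,\varepsilon_1\rangle}-\mathbb Ep(\varepsilon_1).$$
This function is bounded as well as linear, so it is zero. By uniqueness of Laplace transforms, $p$ is constant on $K$, which is again a contradiction. ∎
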